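\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On Local and Nearly Optimal Interpolation\\ in Algebraic Multigrid Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the system matrix $A$ and the combined smoother $X$ of a two-grid method be Hermitian positive definite, and let $X^{-1}A$ have eigenvalues $\lambda_1\le\dots\le\lambda_n\le1$. The smallest spectral radius attainable with $r$ coarse variables is known to be $1-\lambda_{r+1}$. It is attained by interpolating with eigenvectors, which are in general dense. We show that the rate $1-(1-\eps)\lambda_{r+1}$ is attained by an interpolation operator with $r+s$ columns that are local in the graph of $X^{-1}A$, for every $s\ge0$. If $X$ is well conditioned after diagonal scaling, the columns have supports of radius
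\[
O\Big(\frac{\log (n/(s+1))}{\sqrt{\eps\lambda_{r+1}}}+\frac{\log(\lambda_{r+1}/\lambda_1)}{\sqrt{\lambda_{r+1}}}\Big).
\]
No spectral gap and no element structure is assumed. In the worst case over matrices with at most four nonzero entries per row, this radius is of optimal order, provided that $s<r\le n/2$, that $\eps$, $\lambda_{r+1}$ and $\lambda_1/\lambda_{r+1}$ are below absolute constants, and that $n/(s+1)$ is large enough. For uniformly elliptic grid problems with Jacobi-type smoothing and fixed $\eps,\eta>0$, the same rate is attained with $(1+\eta)r$ columns and $O(n)$ nonzero entries, uniformly in $r$.
\end{abstract}

\section{Introduction}

We consider two-grid methods for a linear system
\[
Ax=b
\]
with a Hermitian positive definite (HPD) matrix $A\in\C^{n\times n}$. An interpolation operator $P$ of full column rank defines the coarse grid matrix $A_C=P^HAP$. With $\nu_1$ steps of a pre-smoother $M_1^{-1}$ and $\nu_2$ steps of a post-smoother $M_2^{-1}$, the error is propagated by
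\begin{equation}\label{eq:E}
E_M=(I-M_2^{-1}A)^{\nu_2}(I-PA_C^{-1}P^HA)(I-M_1^{-1}A)^{\nu_1}=I-BA,
\end{equation}
where $B$ is the multigrid preconditioner. The smoothing steps are combined into one matrix $X$ by
\[
I-X^{-1}A=(I-M_1^{-1}A)^{\nu_1}(I-M_2^{-1}A)^{\nu_2}.
\]
Throughout, we assume that $X$ is HPD and that the eigenvalues of $T=X^{-1}A$ satisfy
\begin{equation}\label{eq:standing}
0<\lambda_1\le\lambda_2\le\dots\le\lambda_n\le1 .
\end{equation}
This holds for every symmetrized smoother that converges in the $A$-norm.

For any matrix $P$ with $n$ rows we define
\begin{equation}\label{eq:delta}
\delta(P)=\min_{w\ne0,\ P^Hw=0}\ \frac{w^HX^{-1}w}{w^HA^{-1}w}.
\end{equation}
We put $\delta(P)=\infty$ if $P$ has rank $n$, and we note that $\delta(P)=\lambda_1$ if $P$ has no columns. The number $\delta(P)$ depends only on the range of $P$, and it cannot decrease when the range is enlarged.

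Part (a) of the next theorem is the HPD case of the description of the spectrum of $BA$ by Garc\'ia Ramos, Kehl and Nabben \cite{GKN}. Part (b) is the main theorem of Garc\'ia Ramos and Nabben \cite{GN}, whose hypothesis $\lambda_{\max}(BA)\le1$ follows from \eqref{eq:standing}. For the $A$-norm, part (b) goes back to \cite{XZ,Bra}, which build on \cite{FVZ}.

\begin{theorem}\label{thm:known}
Assume \eqref{eq:standing} and let $1\le r<n$.
\begin{enumerate}
\item[(a)] If $P\in\C^{n\times r}$ has rank $r$, then the eigenvalues of $BA$ are real, the largest is $1$ and the smallest is $\delta(P)$. In particular $\rho(E_M)=1-\delta(P)$.
\item[(b)] The maximum of $\delta(P)$ over all such $P$ is $\lambda_{r+1}$. It is attained when the columns of $P$ are eigenvectors of $T$ for $\lambda_1,\dots,\lambda_r$.
\end{enumerate}
\end{theorem}

This theorem has been extended to nonsymmetric and indefinite problems by Ali et al.\ \cite{Ali}, Krzysik et al.\ \cite{Krz} and Nabben and Rooch \cite{NR}. Ciaramella and Vanzan \cite{CV} showed that outside its hypotheses eigenvectors need not minimize the spectral radius. The optimal operators in \cite{GN,XZ,Bra,Ali,Krz,NR} are made of global eigenvectors and are in general dense, whereas algebraic multigrid (AMG) methods need sparse interpolation. Brannick et al.\ \cite{Bra} observed numerically that the optimal coarse space can have an approximately local basis if the coarse points are chosen well.

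Coarse spaces with a local basis are obtained from local eigenvalue problems in \cite{Cha,Spi,KSA} and from localized energy minimization in \cite{MP,Owh,HZ,HHLZ}. The results closest to ours are those of Hou and Zhang \cite{HZ} and of Hou, Huang, Lam and Zhang \cite{HHLZ}. They compress $A^{-1}$ with localized basis functions, for elliptic operators and for matrices with a local energy decomposition, respectively. The error is of optimal order for elliptic operators, with constants that depend on the problem. To our knowledge, none of these works reaches the optimum of Theorem~\ref{thm:known} up to a factor $1-\eps$ with the same number of coarse variables.

We prove that the optimum can be approached in this sense by local operators, and we determine how local they can be.
\begin{itemize}
\item Under \eqref{eq:standing} alone, a Chebyshev polynomial in $T$, applied to $r+s$ suitable unit vectors, gives $\delta(P)\ge(1-\eps)\lambda_{r+1}$. The case $s=0$ is included, and the degree is bounded explicitly (Theorem~\ref{thm:main}). The columns are local when $T$ is sparse. Corollary~\ref{cor:gs} covers sparse, well conditioned $X$, as in the symmetric Gauss--Seidel method.
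\item In a range of parameters that we specify, no interpolation operator of any form has a smaller radius in the worst case, up to an absolute constant (Theorem~\ref{thm:sharp}).
\item For uniformly elliptic grid problems with a local smoother, $O(n)$ nonzero entries suffice if a fixed fraction of additional columns is allowed (Theorem~\ref{thm:elliptic}).
\end{itemize}

The construction uses several known ideas. Applying a polynomial in $T$ to a tentative interpolation is the idea of smoothed aggregation \cite{VMB}, and iteration is used to localize basis functions in \cite{KY}. Local bases are formed from selected columns of a spectral projector in \cite{DLY}. Gap-free estimates with Chebyshev polynomials appear in low-rank approximation \cite{MM}. The columns are selected by the barrier method of \cite{BSS}; see \cite{AB} for bounds of the same type as Lemma~\ref{lem:select}.

\section{Local interpolation for Hermitian positive definite matrices}

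Let $G$ be an undirected graph on $\{1,\dots,n\}$. A matrix \emph{has the pattern of $G$} if its $(i,j)$ entry vanishes whenever $i\neq j$ are not adjacent. We say that $P$ has \emph{radius at most $m$} if each of its columns is supported in a ball of radius $m$ in $G$. For an index set $J$, the matrix $\Omega_J$ consists of the columns of $\Omega$ indexed by $J$, and $x_J$ consists of the entries of a vector $x$ indexed by $J$. If $T$ has the pattern of $G$ and $q$ is a polynomial of degree $m$, then $q(T)I_J$ has radius at most $m$.

If the columns of a matrix $P$ constructed below are linearly dependent, the redundant ones can be deleted or replaced by unit vectors. This neither decreases $\delta(P)$ nor increases the radius.

We fix $1\le r<n$ and write $\Lambda=\lambda_{r+1}$. The symbol $\|\cdot\|$ denotes the Euclidean norm, $\|w\|_{X^{-1}}^2=w^HX^{-1}w$, and $\log^+x=\max\{\log x,0\}$. Choose eigenvectors $V$ of $T$ with $V^HXV=I$ and $V^HAV=\diag(\lambda_i)$, and put $W=XV$. Then $WW^H=X$. For $w=Wc$ and any real polynomial $q$ we have
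\begin{equation}\label{eq:coord}
w^HX^{-1}w=\|c\|^2,\qquad w^HA^{-1}w=\sum_{i=1}^n\frac{|c_i|^2}{\lambda_i},\qquad
q(T)^Hw=W\tilde c,\quad \tilde c_i=q(\lambda_i)c_i .
\end{equation}
We will use
\[
q_m(t)=\mathcal T_m(1+2\Lambda-2t),
\]
where $\mathcal T_m$ is the Chebyshev polynomial of the first kind of degree $m$. Then $|q_m|\le1$ on $[\Lambda,1]$ and $q_m\ge1$ on $[0,\Lambda]$. Since $\operatorname{arsinh}x\ge 3x/4$ on $[0,1]$, we also have
\begin{equation}\label{eq:cheb}
q_m\big(\Lambda(1-y)\big)^2=\cosh^2\big(2m\operatorname{arsinh}\sqrt{\Lambda y}\,\big)\ge\tfrac14e^{3m\sqrt{\Lambda y}},\qquad 0\le y\le1 .
\end{equation}

The first lemma will select the coarse variables.

\begin{lemma}\label{lem:select}
Let $\mathcal U\subseteq\C^N$ be a subspace of dimension $r$ and let $0\le s\le N-r$. There is a set $J$ of $r+s$ indices such that
\[
\|x\|\le\frac{N+1}{s+1}\,\|x_J\|\qquad\text{for all }x\in\mathcal U .
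\]
\end{lemma}

\begin{proof}
Let $u_1^H,\dots,u_N^H$ be the rows of an $N\times r$ matrix whose columns are an orthonormal basis of $\mathcal U$. Put $H_J=\sum_{j\in J}u_ju_j^H$. We need $\lambda_{\min}(H_J)\ge(s+1)^2/(N+1)^2$. Define
\[
\psi=\frac{s+1}2,\qquad b_k=\frac{\psi\,(k+1-r-\psi)}{(r+\psi)(N+1-r-\psi)},\qquad \Psi_b(H)=b\,\tr(H-bI)^{-1}.
\]
We show that for $k=N,N-1,\dots,r+s$ there is a set $J$ of size $k$ with $H_J\succ b_kI$ and $\Psi_{b_k}(H_J)\le\psi$. For $k=N$ we have $H_J=I$ and $\Psi_{b_N}(I)=\psi$.

Let such a set be given for some $k>r+s$. Write $H=H_J$, $b=b_k$, $b'=b_{k-1}>0$ and $Z=(H-b'I)^{-1}$. Then $b'/(b-b')=k-r-\psi$, and
\[
\Delta:=\Psi_b(H)-\Psi_{b'}(H)=(b-b')\tr\big(H(H-bI)^{-1}Z\big)\ge(b-b')\tr(HZ^2)>0 .
\]
Since $\tr(HZ)=r+\Psi_{b'}(H)\le r+\psi$, it follows that
\[
\sum_{j\in J}\Big(u_j^HZu_j+\frac{b'}{\Delta}\,u_j^HZ^2u_j\Big)\le r+\psi+(k-r-\psi)=k .
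\]
Hence the term for some $j\in J$ is at most one. For this $j$ we have $u_j^HZu_j<1$, so that $H-u_ju_j^H\succ b'I$. The Sherman--Morrison formula gives
\[
\Psi_{b'}(H-u_ju_j^H)=\Psi_{b'}(H)+\frac{b'\,u_j^HZ^2u_j}{1-u_j^HZu_j}\le\Psi_{b'}(H)+\Delta\le\psi .
\]
Thus $J\setminus\{j\}$ is a suitable set of size $k-1$. Finally,
\[
b_{r+s}=\frac{\psi^2}{(r+\psi)(N+1-r-\psi)}\ge\frac{4\psi^2}{(N+1)^2}=\frac{(s+1)^2}{(N+1)^2}. \qedhere
\]
\end{proof}

The second lemma turns a crude bound, with a possibly large constant $\gamma$, into near optimality. It involves an auxiliary matrix $P_0$, which may have no columns.

\begin{lemma}\label{lem:filter}
Let $0<\eps<1$ and $\gamma\ge1$. Let $P_0$ be a matrix with $n$ rows and rank less than $n$, put $\delta_0=\delta(P_0)$, and let
\begin{equation}\label{eq:mfilter}
m\ge\frac{\log(6\gamma)}{\sqrt{\eps\Lambda}}+\frac{\log^+(\Lambda/\delta_0)}{2\sqrt\Lambda}.
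\end{equation}
Suppose that the range of $P$ contains the range of $q_m(T)P_0$ and that
\begin{equation}\label{eq:crude}
\|q_m(T)^Hw\|_{X^{-1}}\le\gamma\|w\|_{X^{-1}}\qquad\text{whenever }P^Hw=0 .
\end{equation}
Then $\delta(P)\ge(1-\eps)\Lambda$.
\end{lemma}

\begin{proof}
Let $w=Wc$ with $P^Hw=0$ and $\|c\|=1$, and put $\tilde c_i=q_m(\lambda_i)c_i$. We have $P_0^HW\tilde c=0$. So \eqref{eq:crude}, \eqref{eq:delta} and \eqref{eq:coord} give
\begin{equation}\label{eq:two}
\sum_{i=1}^n|\tilde c_i|^2\le\gamma^2,\qquad\sum_{i=1}^n\frac{|\tilde c_i|^2}{\lambda_i}\le\frac{\gamma^2}{\delta_0}.
\end{equation}
For $i\le r$ write $\lambda_i=\Lambda(1-y_i)$ with $0\le y_i<1$. Then
\[
\Lambda\,w^HA^{-1}w\le1+\sum_{i=1}^r\frac{y_i}{1-y_i}|c_i|^2 ,
\]
and it suffices to bound the last sum by $\eps/(1-\eps)$.

Let $y_i>\eps/2$ and put $z=\sqrt{y_i/\eps}$. Then $3z-2\ge0$ and $3z-2\ge2\log z$. Since $\log(6\gamma)\ge1$, we get $3z\log(6\gamma)\ge\log(36\gamma^2z^2)$. By \eqref{eq:cheb} and \eqref{eq:mfilter},
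\begin{equation}\label{eq:growth}
q_m(\lambda_i)^2\ge\frac{9\gamma^2y_i}{\eps}\,\max\{1,\Lambda/\delta_0\}^{\frac32\sqrt{y_i}} .
\end{equation}
We now split the sum into three parts.

The terms with $y_i\le\eps/2$ contribute at most $\eps/(2-\eps)\le\eps/(2(1-\eps))$.

If $\eps/2<y_i\le1/2$, then \eqref{eq:growth} gives $y_i/(1-y_i)\le2y_i\le\eps\,q_m(\lambda_i)^2/(4\gamma^2)$. By the first inequality in \eqref{eq:two}, these terms contribute at most $\eps/4$.

If $y_i>1/2$, then $\frac32\sqrt{y_i}>1$, and \eqref{eq:growth} gives $q_m(\lambda_i)^2\ge4\gamma^2\Lambda/(\eps\delta_0)$. Hence
\[
\frac{y_i}{1-y_i}|c_i|^2\le\frac{\Lambda}{\lambda_i}|c_i|^2\le\frac{\eps\delta_0}{4\gamma^2}\,\frac{|\tilde c_i|^2}{\lambda_i}.
\]
By the second inequality in \eqref{eq:two}, these terms also contribute at most $\eps/4$. The three contributions add up to at most $\eps/(1-\eps)$.
\end{proof}

We combine the two lemmas in a form that allows the tentative coarse vectors to be chosen from the columns of a matrix $\Omega$. For a matrix with positive eigenvalues, $\kappa(\cdot)$ denotes the ratio of the largest to the smallest eigenvalue.

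\begin{proposition}\label{prop:general}
Let $\Omega\in\C^{n\times N}$ have rank $N$ and satisfy $\delta(\Omega)\ge2\Lambda$, and let $0\le s\le N-r$. Put
\[
\gamma=2\sqrt{\kappa(\Omega^HX\Omega)}\;\frac{N+1}{s+1}.
\]
There is a set $J$ of $r+s$ indices such that for all $\eps$, $P_0$ and $m$ as in Lemma~\ref{lem:filter}, the matrix
\[
P=q_m(T)\,[\,\Omega_J,\ P_0\,]
\]
has rank at least $r$ and satisfies $\delta(P)\ge(1-\eps)\Lambda$.
\end{proposition}

\begin{proof}
Let $Y=\Omega^HW=[Y_1,Y_2]$, where $Y_1$ has $r$ columns. Let $\alpha\le\beta$ be the extreme eigenvalues of $YY^H=\Omega^HX\Omega$. If $Yc=0$, then $\Omega^H(Wc)=0$, and therefore
\[
\sum_{i=1}^r|c_i|^2\le\Lambda\sum_{i=1}^n\frac{|c_i|^2}{\lambda_i}\le\frac12\|c\|^2 .
\]
So for $a\in\C^r$, the orthogonal projection of $(a,0)$ onto the kernel of $Y$ has squared norm at most $\|a\|^2/2$. Consequently $\|Y_1a\|^2\ge\alpha\|a\|^2/2$. In particular $Y_1$ has rank $r$. Let $J$ be the set given by Lemma~\ref{lem:select} for the range of $Y_1$, and put $\tau=(N+1)/(s+1)\geq 1$.

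Let $w=Wc$ with $P^Hw=0$. Write $q_m(T)^Hw=W\tilde c$ and $\tilde c=(a,b)$ with $a\in\C^r$. Then $(Y_1a+Y_2b)_J=0$, so that
\[
\frac\alpha2\|a\|^2\le\|Y_1a\|^2\le\tau^2\|(Y_2b)_J\|^2\le\tau^2\beta\|b\|^2 .
\]
Since $|q_m|\le1$ on $[\Lambda,1]$, we have $\|b\|\le\|c\|$. It follows that
\[
\|\tilde c\|^2\le(2\tau^2\beta/\alpha+1)\|c\|^2\le\gamma^2\|c\|^2 .
\]
This is \eqref{eq:crude}, and Lemma~\ref{lem:filter} gives the bound for $\delta(P)$.

If in addition $c_i=0$ for all $i>r$, then $b=0$ and hence $a=0$. Since $q_m(\lambda_i)\ge1$ for $i\le r$, this implies $c=0$. Thus $P^H$ is injective on a subspace of dimension $r$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A$ and $X$ be HPD and assume \eqref{eq:standing}. Let $r\ge1$ and $s\ge0$ with $r+s<n$. Let $D$ be any positive diagonal matrix and put $\chi=\kappa(D^{-1}X)$. There is a set $J$ of $r+s$ indices such that for every $0<\eps<1$ and every integer
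\begin{equation}\label{eq:m0}
m\ge m_0:=\frac{1}{\sqrt{\eps\lambda_{r+1}}}\log\Big(12\sqrt\chi\;\frac{n+1}{s+1}\Big)+\frac{1}{2\sqrt{\lambda_{r+1}}}\log\frac{\lambda_{r+1}}{\lambda_1},
\end{equation}
the matrix
\[
P=q_m(X^{-1}A)\,I_J
\]
satisfies $\delta(P)\ge(1-\eps)\lambda_{r+1}$. For $s=0$ it has rank $r$, and
\[
1-\lambda_{r+1}\le\rho(E_M)\le1-(1-\eps)\lambda_{r+1}.
\]
If $X^{-1}A$ has the pattern of a graph $G$, then $P$ has radius at most $m$ in $G$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:general} with $\Omega=D^{-1/2}$ and with $P_0$ having no columns. Then $N=n$, $\delta(\Omega)=\infty$, $\kappa(\Omega^HX\Omega)=\chi$ and $\delta_0=\lambda_1$. The matrices $\Omega_J$ and $I_J$ have the same range. The bounds for $\rho(E_M)$ follow from Theorem~\ref{thm:known}.
\end{proof}

For $s=0$ and $\eps\to0$ we recover the optimal value in Theorem~\ref{thm:known}(b). For one step of a damped Jacobi method satisfying \eqref{eq:standing}, we can take $\chi=1$ and let $G$ be the graph of $A$. If $A$ and $X$ are real, then so is $P$.

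The same operators are nearly optimal for the other two criteria considered in \cite{GN}. Let $M+M^H-A$ be HPD, and put
\[
E_{TG}=(I-M^{-H}A)(I-PA_C^{-1}P^HA),\qquad E_{STG}=E_{TG}(I-M^{-1}A)=I-B_{STG}A .
\]
The combined smoother of $E_{STG}$ is $X=M^H(M+M^H-A)^{-1}M$, and it satisfies \eqref{eq:standing}.

\begin{corollary}\label{cor:norm}
For this $X$, the operator $P$ of Theorem~\ref{thm:main} with $s=0$ satisfies
\[
\|E_{TG}\|_A^2=\|E_{STG}\|_A\le1-(1-\eps)\lambda_{r+1},\qquad
\kappa(B_{STG}A)\le\frac1{(1-\eps)\lambda_{r+1}} .
\]
\end{corollary}

\begin{proof}
The matrix $E_{STG}$ is the product of $E_{TG}$ and its adjoint in the $A$-inner product. Hence $\|E_{TG}\|_A^2=\|E_{STG}\|_A=\rho(E_{STG})$. Now use Theorem~\ref{thm:known}(a).
\end{proof}

For the Gauss--Seidel method $X$ is sparse, but $X^{-1}A$ need not be. In this case we replace $X^{-1}$ by a local approximation when we construct $P$. The smoother itself is not changed.

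\begin{corollary}\label{cor:gs}
In Theorem~\ref{thm:main}, suppose that $A$ and $X$ both have the pattern of $G$. Then for every $0<\eps<1$ there is an interpolation operator with $r+s$ columns, with $\delta(P)\ge(1-\eps)\lambda_{r+1}$, and with radius at most $\lceil\chi\log(2/\eps)\rceil\,\lceil3m_0\rceil$ in $G$.
\end{corollary}

\begin{proof}
Let $\beta=\lambda_{\max}(D^{-1}X)$ and $k=\lceil\chi\log(2/\eps)\rceil$, and define
\[
\tilde X^{-1}=\beta^{-1}\sum_{j=0}^{k-1}(I-\beta^{-1}D^{-1}X)^jD^{-1}=\big(I-(I-\beta^{-1}D^{-1}X)^k\big)X^{-1}.
\]
This matrix is Hermitian, and $(1-\eps/2)X^{-1}\preceq\tilde X^{-1}\preceq X^{-1}$. Thus the eigenvalues of $\tilde X^{-1}A$ satisfy $(1-\eps/2)\lambda_i\le\tilde\lambda_i\le\lambda_i$, and $\kappa(D^{-1}\tilde X)\le2\chi$.

Apply Theorem~\ref{thm:main} to $A$ and $\tilde X$ with $\eps/2$ in place of $\eps$. By the bounds just stated, the threshold \eqref{eq:m0} grows at most by the factor three. The matrix $\tilde X^{-1}A$ couples only vertices at distance at most $k$, which gives the radius. Since $X^{-1}\succeq\tilde X^{-1}$, definition \eqref{eq:delta} yields
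\[
\delta(P)\ge(1-\eps/2)\tilde\lambda_{r+1}\ge(1-\eps)\lambda_{r+1}. \qedhere
\]
\end{proof}

For the symmetric Gauss--Seidel method, $M$ is the lower triangular part of $A$ and $X=M^HD^{-1}M$ with $D=\diag(A)$. We take for $G$ the graph that joins vertices at distance at most two in the graph of $A$. Suppose that $A$ has at most $p$ nonzero entries per row. The matrix $D^{-1/2}MD^{-1/2}$ has entries of modulus at most one, so its norm is at most $p$. Its Hermitian part is at least $I/2$. Hence $\chi\le4p^2$, for every ordering of the unknowns.

The set $J$ in Theorem~\ref{thm:main} was obtained from eigenvectors. For $s=0$ it can also be recognized by a determinant condition that involves only the value $\lambda_{r+1}$. We use the following result of Gu and Eisenstat \cite[Lemma~3.1 and Theorem~3.2]{GE}. Let $Z\in\R^{n\times n}$ and $|J|=r$. Suppose that $\det(Z_J^TZ_J)$ is positive and that exchanging one index of $J$ for another index never increases it by more than the factor $4$. Then the orthogonal projector $Q$ onto the range of $Z_J$ satisfies
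\begin{equation}\label{eq:GE}
\|(I-Q)Z\|\le\sqrt{1+4r(n-r)}\;\sigma_{r+1}(Z),
\end{equation}
where $\sigma_{r+1}$ is the $(r+1)$st largest singular value.

\begin{proposition}\label{prop:det}
In Theorem~\ref{thm:main}, let $A$ and $X$ be real, $s=0$ and $m\ge m_0$. Put $Z=X^{1/2}q_m(T)D^{-1/2}$. Then $P=q_m(T)I_J$ satisfies $\delta(P)\ge(1-\eps)\lambda_{r+1}$ for every set $J$ with the above exchange property.
\end{proposition}

\begin{proof}
Let $\alpha\le\beta$ be the extreme eigenvalues of $D^{-1}X$. We have
\[
Z=q_m(X^{-1/2}AX^{-1/2})\,X^{1/2}D^{-1/2},
\]
and the first factor has at most $r$ singular values greater than one. So $\sigma_{r+1}(Z)\le\sqrt\beta$. If $P^Hw=0$, then $X^{-1/2}w$ is orthogonal to the range of $Z_J$. By \eqref{eq:GE},
\[
\alpha\|q_m(T)^Hw\|_{X^{-1}}^2\le\|D^{-1/2}q_m(T)^Hw\|^2=\|Z^TX^{-1/2}w\|^2\le(1+n^2)\,\beta\,\|w\|_{X^{-1}}^2 .
\]
Hence Lemma~\ref{lem:filter} applies with $\gamma=2\sqrt\chi\,(n+1)$ and $\delta_0=\lambda_1$.
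\end{proof}

\section{The optimal radius}

We now show that both terms in \eqref{eq:m0} are necessary. The lower bounds apply to all interpolation operators of a given radius, whether or not they come from a polynomial. In this section $X=I$, and the radius is measured in the graph of $A$.

\begin{lemma}\label{lem:uncovered}
Let $Au=\mu u$ with $\|u\|=1$, and let $F$ be the set of indices of the zero rows of $P$. If $u_F\ne0$, then $\delta(P)\le\mu/\|u_F\|^2$.
\end{lemma}

\begin{proof}
Let $w$ agree with $u$ on $F$ and vanish elsewhere. Then $P^Hw=0$ and
\[
w^HA^{-1}w\ge|u^Hw|^2/\mu=\|w\|^4/\mu . \qedhere
\]
\end{proof}

We will use the existence of cubic expanders. There is an absolute constant $g>0$ such that for every integer $h\ge2$ some $3$-regular graph on $2h$ vertices has second smallest Laplacian eigenvalue at least $g$. This follows from \cite{Bol} and the discrete Cheeger inequality; see \cite{HLW}. Put $c_0=1/(4+12/g)$.

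\begin{lemma}\label{lem:subdiv}
Replace each edge of such a graph by a path of $L\ge1$ edges. The resulting graph has $(3L-1)h$ vertices. Its second smallest Laplacian eigenvalue is at least $c_0/L^2$, and each ball of radius $m$ has at most $36L\,2^{m/L}$ vertices.
\end{lemma}

\begin{proof}
There are $2h$ original vertices and $3h(L-1)$ new ones. Let $f$ be a real function on the vertices. Write its Laplacian energy as $\mathcal E=\sum_e\mathcal E_e$, where $\mathcal E_e$ is the energy on the path that replaces the edge $e$. For two vertices $x,x'$ of this path, $(f_x-f_{x'})^2\le L\mathcal E_e$. If $\bar f$ is the mean of $f$ over the original vertices $a$, it follows that
\[
\sum_a(f_a-\bar f)^2\le L\mathcal E/g .
\]
For a vertex $x$ on a path with end point $a$ we have $(f_x-\bar f)^2\le2(f_a-\bar f)^2+2L\mathcal E_e$. Each path has at most $2L$ vertices, and each $a$ is an end point of three paths. Hence
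\[
\sum_x(f_x-\bar f)^2\le2L\,(6L\mathcal E/g+2L\mathcal E)=L^2\mathcal E/c_0 ,
\]
which proves the eigenvalue bound.

A ball of radius $m$ lies in a ball of radius $m+L$ about an original vertex. The latter contains at most $6\cdot2^{m/L}$ original vertices, and it is covered by the paths that end in them. There are at most $18\cdot 2^{m/L}$ such paths.
\end{proof}

Let $\mathcal A(n,r,\Lambda,\theta)$ be the set of real symmetric $n\times n$ matrices with at most four nonzero entries per row whose eigenvalues satisfy
\[
\lambda_1\ge\theta,\qquad\lambda_{r+1}=\Lambda,\qquad\lambda_n\le1 .
\]
Let $m^\star$ be the smallest integer such that every matrix in this set has an interpolation operator with $r+s$ columns, radius at most $m^\star$ and $\delta(P)\ge(1-\eps)\Lambda$.

\begin{theorem}\label{thm:sharp}
There are absolute constants $c,C,\Lambda_0>0$ with the following property. Let $0<\eps\le1/4$, $0<2\theta\le\Lambda\le\Lambda_0$ and $0\le s<r\le n/2$, and suppose that
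\begin{equation}\label{eq:regime}
\frac n{s+1}\ge C\Big(\frac1{\eps^3\Lambda}+\frac{\log(\Lambda/\theta)}{\sqrt\Lambda}\Big).
\end{equation}
Then
\[
c\,m_1\le m^\star\le C\,m_1,\qquad\text{where}\quad
m_1=\frac{\log(n/(s+1))}{\sqrt{\eps\Lambda}}+\frac{\log(\Lambda/\theta)}{\sqrt\Lambda}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main} with $\chi=1$. For the lower bound put $\Lambda_0=c_0/24\le1/96$. We construct two block diagonal matrices in $\mathcal A(n,r,\Lambda,\theta)$. For each of them, let $P$ have $r+s$ columns, radius at most $m=m^\star$ and $\delta(P)\ge(1-\eps)\Lambda$. Every column of $P$ is supported in one connected component of the graph. Since $\theta<(1-\eps)\Lambda$, Lemma~\ref{lem:uncovered} shows that each isolated vertex with diagonal entry $\theta$ takes up a column of its own.

\emph{The first term.} Let $L=\lfloor\sqrt{c_0/(24\eps\Lambda)}\rfloor\ge1$. If $C$ is large enough, \eqref{eq:regime} gives
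\begin{equation}\label{eq:large}
n/(s+1)\ge(144L/\eps)^2 .
\end{equation}
In particular we can choose $h\ge2$ such that $n_1=(3L-1)h$ lies in $[n/4,n/2]$. Let $\mathcal L$ be the Laplacian of the graph in Lemma~\ref{lem:subdiv}, and put
\[
A=\Big((1-2\eps)\Lambda I_{n_1}+\tfrac1{12}\mathcal L\Big)\oplus\theta I_{r-1}\oplus\Lambda I_{n-n_1-r+1}.
\]
The last block is not empty. The first block has the eigenvalue $(1-2\eps)\Lambda\ge\theta$ with a constant eigenvector. Its other eigenvalues lie in $[\Lambda,1]$, because $c_0/(12L^2)\ge2\eps\Lambda$ and $\|\mathcal L\|\le6$. Hence $A\in\mathcal A(n,r,\Lambda,\theta)$.

At most $s+1$ columns of $P$ are supported in the first block. Let $\varphi$ be the fraction of its vertices covered by their supports. Lemma~\ref{lem:uncovered} gives $(1-\eps)(1-\varphi)\le1-2\eps$, so $\varphi\ge\eps$. By Lemma~\ref{lem:subdiv},
\[
(s+1)\,36L\,2^{m/L}\ge\eps n/4 .
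\]
Together with \eqref{eq:large} this gives $2^{m/L}\ge\sqrt{n/(s+1)}$. Hence, with an absolute constant $c_1>0$,
\begin{equation}\label{eq:first}
m^\star\ge\frac L2\log_2\frac n{s+1}\ge c_1\frac{\log(n/(s+1))}{\sqrt{\eps\Lambda}} .
\end{equation}

\emph{The second term.} Let $\zeta=1-\sqrt{8\Lambda}\ge1/2$ and $\ell=\lceil\log(\Lambda/\theta)/\sqrt\Lambda\rceil\geq 2$. Then $\zeta^{2\ell}\le\theta/\Lambda$, and \eqref{eq:regime} gives $(s+1)\ell\le n/2$. Define $S\in\R^{(\ell-1)\times\ell}$ by $(Sx)_j=x_{j+1}-\zeta x_j$. The matrix $SS^T$ is tridiagonal with diagonal entries $1+\zeta^2$ and off-diagonal entries $-\zeta$. Its eigenvalues therefore lie in $[8\Lambda,4]$. So the tridiagonal matrix
\[
A'=\theta I_\ell+\tfrac18S^TS
\]
has the eigenvalue $\theta$ with eigenvector $(1,\zeta,\dots,\zeta^{\ell-1})^T$, and its other eigenvalues lie in $[\Lambda,1]$. Let $A$ be the direct sum of $s+1$ copies of $A'$, of $\theta I_{r-s-1}$, and of a block $\Lambda I$ that fills up the dimension. The last block is again not empty, and $A\in\mathcal A(n,r,\Lambda,\theta)$.

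At most $2s+1$ columns of $P$ are supported in the copies of $A'$. Hence one copy carries at most one column, and at most $2m+1$ of its vertices are covered. Let $u$ be the normalized eigenvector of this copy for $\theta$. Its entries decrease, so $\|u_F\|^2\ge\zeta^{2(2m+1)}-\zeta^{2\ell}$. On the other hand, Lemma~\ref{lem:uncovered} gives $\|u_F\|^2\le2\theta/\Lambda$. Thus $\zeta^{2(2m+1)}\le3\theta/\Lambda$. Since $\zeta\ge e^{-6\sqrt\Lambda}$, we obtain
\begin{equation}\label{eq:second}
\frac{\log(\Lambda/\theta)}{\sqrt\Lambda}\le12(2m^\star+1)+\frac{\log3}{\sqrt\Lambda}.
\end{equation}
By \eqref{eq:first}, the right-hand side of \eqref{eq:second} is at most an absolute multiple of $m^\star$. The two bounds together give $m^\star\ge c\,m_1$.
\end{proof}

Both examples are M-matrices, and the second one is tridiagonal. In particular, the dependence on $\lambda_1$ in \eqref{eq:m0} cannot be removed by restricting to graphs of low dimension.

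\section{Nearly optimal interpolation for elliptic problems}

For elliptic problems both logarithms in \eqref{eq:m0} grow under mesh refinement. This growth can be avoided by using aggregates for $\Omega$ and $P_0$ in Proposition~\ref{prop:general}.

Let $A_0$ be the $(2d+1)$-point Dirichlet Laplacian with diagonal entries $2d$ on the grid $\{1,\dots,L\}^d$, and let $n=L^d$. In addition to \eqref{eq:standing} we assume that for some $K\ge1$
\begin{equation}\label{eq:elliptic}
K^{-1}A_0\preceq A\preceq KA_0,\qquad K^{-1}I\preceq X\preceq KI,\qquad T_{ij}=0\ \text{ if }\|i-j\|_\infty>K .
\end{equation}
An example is the standard finite difference discretization of a diffusion problem with $X=2\diag(A)$. The coefficient has to lie between two positive constants, but it need not be smooth.

\begin{theorem}\label{thm:elliptic}
Assume \eqref{eq:standing} and \eqref{eq:elliptic}. Let $0<\eps<1$, $0<\eta\le1$ and $r\ge1$ with $(1+\eta)r<n$. There is an interpolation operator $P$ with at most $(1+\eta)r$ columns such that
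\[
\rho(E_M)\le1-(1-\eps)\lambda_{r+1}
\]
and such that the number of nonzero entries of $P$ is at most
\[
C(d,K)\;n\,\Big(\frac{\log(2/\eta)}{\sqrt\eps}\Big)^d .
\]
\end{theorem}

\begin{proof}
All constants in this proof depend only on $d$ and $K$. The eigenvalues of $A_0$ are $\sum_{i=1}^d4\sin^2(\pi j_i/(2L+2))$ with $1\le j_i\le L$. By \eqref{eq:elliptic}, $\lambda_j$ therefore lies between two positive multiples of $j^{2/d}/L^2$. In particular $\Lambda$ is of order $(r/n)^{2/d}$.

For $1\le k\le L$, divide the grid into $k^d$ boxes with at most $\lceil L/k\rceil\le2L/k$ points per side. Let the columns of $\Omega^{(k)}$ be the normalized indicator vectors of the boxes, and let $Q$ be the orthogonal projector onto their span. On a box with at most $h$ points per side, all nonzero eigenvalues of the graph Laplacian are at least $4/h^2$. Hence $\|v-Qv\|^2\le(L/k)^2\,v^HA_0v$ for all $v$. If $Qw=0$, it follows that
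\[
w^HA_0^{-1}w=\max_{v\ne0}\frac{|w^H(v-Qv)|^2}{v^HA_0v}\le(L/k)^2\|w\|^2 .
\]
With \eqref{eq:elliptic} we obtain
\begin{equation}\label{eq:agg}
\delta(\Omega^{(k)})\ge\Big(\frac k{KL}\Big)^2,\qquad\kappa\big((\Omega^{(k)})^HX\Omega^{(k)}\big)\le K^2 .
\end{equation}

Let $s=\lfloor\eta r/2\rfloor$ and $\Omega=\Omega^{(k_1)}$ with $k_1=\min\{L,\lceil C_1r^{1/d}\rceil\}$. If the constant $C_1\ge2$ is large enough, then $\delta(\Omega)\ge2\Lambda$. This follows from \eqref{eq:agg} if $k_1<L$, and it is trivial if $k_1=L$. The number $N=k_1^d$ satisfies $r+s\le N=O(r)$. Hence $\gamma=O(1/\eta)$ in Proposition~\ref{prop:general}.

Let $k_0=\lfloor(\eta r/2)^{1/d}\rfloor$. Put $P_0=\Omega^{(k_0)}$ if $k_0\ge1$, and let $P_0$ have no columns otherwise. In both cases $\delta(P_0)$ is at least a constant times $(\eta r/n)^{2/d}$. In the first case this follows from \eqref{eq:agg}. In the second case $\delta(P_0)=\lambda_1$ and $\eta r<2$. Thus $\Lambda/\delta(P_0)=O(\eta^{-2/d})$, and \eqref{eq:mfilter} holds for some
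\[
m=O\big((n/r)^{1/d}\,\eps^{-1/2}\log(2/\eta)\big).
\]

By Proposition~\ref{prop:general}, the matrix $P=q_m(T)[\Omega_J,P_0]$ satisfies $\delta(P)\ge(1-\eps)\Lambda$. It has $r+s+k_0^d\le(1+\eta)r$ columns. A column that starts from a box with at most $h$ points per side has at most $(h+2Km)^d$ nonzero entries. Here $h\le2(n/r)^{1/d}$ for the columns of $\Omega_J$, and $h\le2L/k_0$ for the $k_0^d$ columns of $P_0$. The total number of nonzero entries is therefore $O(n+rm^d)$. We delete redundant columns and apply Theorem~\ref{thm:known}(a).
\end{proof}

For fixed $\eps$ and $\eta$ the number of nonzero entries is $O(n)$, whatever the coarsening ratio. The choice $\eta=1/(2r)$ allows no additional column. It gives an operator with at most $r$ columns and $O(n\,\eps^{-d/2}\log^d(4r))$ nonzero entries. For comparison, a dense matrix of $r$ eigenvectors has $nr$ entries.

\section{Conclusion}

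The optimal two-grid rate $1-\lambda_{r+1}$ of \cite{GN,XZ,Bra} can be approached without global coarse vectors. For HPD matrices $A$ and $X$ with $A\preceq X$, a polynomial in $X^{-1}A$ applied to $r$ unit vectors attains the rate $1-(1-\eps)\lambda_{r+1}$. For sparse matrices and diagonal smoothers, the resulting radius has the optimal worst-case order in all parameters, within the range of Theorem~\ref{thm:sharp}. For uniformly elliptic grid problems with a local smoother, a fixed fraction of additional coarse variables reduces the number of nonzero entries to $O(n)$.

These results describe what local interpolation can achieve in a two-grid method with an exact coarse solve. We do not claim that the coarse points can be found in linear time. Our lower bound for the term $\log(n/(s+1))$ uses expander graphs, and we have not determined whether this term is needed on a fixed-dimensional grid.

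\end{document}
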